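# Dense Chains and Refuting Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A limit-refuting learner has to identify the sets in a given class and has to converge to a refutation on every set that it does not identify. Merkle and Stephan studied such learners on texts of positive $\Pi_k$-sentences, asking which classes can be learned from which formulae.

In the first part we answer this question for arbitrary classes when the background language may be chosen freely. A class is limit-refuting learnable from some countable supply of monotone data iff it is countable and contains no chain ordered like the rationals. In this case positive $\Pi_2$-sentences suffice. We also characterize learning from $\Pi_1$-texts, and find that there are exactly three levels.

In the second part the language is fixed. For uniformly computable classes we characterize every level $k\ge2$ of arithmetic. For classes axiomatizable in arithmetic, the chain criterion holds after adding a hyperarithmetical predicate, but no single such predicate serves all classes. For automatic families, and for countable classes axiomatizable over the binary tree, the criterion holds and is decidable. In particular, it is decidable whether an automatic partial order is scattered. Finally, a first-order theory lacks the strict order property iff all definable families in its countable models are limit-refuting learnable.

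*Key words:* Refuting learning; Inductive inference; Positive formulae; Scattered orders; Automatic structures.

## 1 Introduction

In Gold's model of inductive inference [7], a learner reads an enumeration of a set and has to settle on a description of that set. Nothing is demanded when the set lies outside the class to be learned. Several models add such a demand. The reliable learners of Minicozzi [16] never settle on a wrong description. The refuting learners of Mukouchi and Arikawa [18] announce their failure after finitely many steps. In between lie the limit-refuting learners of Merkle and Stephan [15], which announce it in the limit; related notions were studied in [8]. On ordinary texts, all three kinds of learners are confined to finite sets.

To get past this restriction, Merkle and Stephan let the text list all positive $\Pi_k$-sentences that are true for the set. Their results point in two directions.

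(a) With successor and order, $\Pi_2$-texts suffice for the limit-refuting learning of every countable axiomatizable class.

(b) In full arithmetic, each step from $\Pi_k$ to $\Pi_{k+1}$ makes further classes learnable.

They characterized the learnable classes only for ordinary texts. Their results do not tell what makes a class learnable from formulae, nor whether every countable axiomatizable class becomes learnable once the formulae are rich enough.

We show that for countable classes there is exactly one obstruction, a subclass that is ordered by inclusion like the rationals. We call such a subclass a *dense chain*.

- A class with a dense chain cannot be limit-refuting learned from any countable family of monotone properties. Every other countable class can be learned from positive $\Pi_2$-sentences over two suitable binary relations (Theorem 3.3). So the infinite hierarchy in (b) reflects only the difficulty of defining these relations.
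- For every $k$ and each of the three learning models, we determine the classes that are learnable from $\Pi_k$-texts in some language (Theorem 4.4).
- In arithmetic, the level needed for a uniformly computable class is the complexity of separating the cuts of its inclusion order (Theorem 5.1). For axiomatizable classes, the information needed is hyperarithmetical and has no smaller bound (Theorems 5.3 and 5.4).
- For classes given by finite automata or by tree automata, the separators are again given by automata, and learnability is decidable (Theorems 6.2 and 7.2).
- Limit-refuting learning corresponds to the absence of the strict order property (Theorem 8.1). This parallels the correspondences of PAC learning with the absence of the independence property [14] and of online learning with stability [5].

Several ingredients are known. Section 2 uses the locking sequences of Blum and Blum [2]. Its criterion is in the spirit of Angluin's tell-tales [1] and of the topological accounts of learning by Kelly [11] and by de Brecht and Yamamoto [4]. Lemma 3.1 can be derived from the theorem of Bonnet and Pouzet [3], found independently by Galvin and McKenzie, that scattered partial orders have scattered linear extensions. We prove the lemma directly because we need explicit separators. For automatic *linear* orders, scatteredness was shown to be decidable by Khoussainov, Rubin and Stephan [13].

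**Notation.** Sets are subsets of a countably infinite universe, which is $\mathbb N$ unless stated otherwise. Classes are non-empty collections of sets.

A *language* $\mathcal L$ is a countable first-order language with computable syntax. It has a constant $\overline n$ for each element and a predicate symbol $\mathrm P$ for the set to be learned. All symbols other than $\mathrm P$ have a fixed interpretation. We write $\varphi[X]$ if $\varphi$ is true with $\mathrm P$ interpreted by $X$.

A formula in negation normal form is *positive* if no atom $\mathrm Pt$ is negated. For the language $\mathcal O$ of successor and order and the language $\mathcal A$ of arithmetic this is equivalent to the definition in [15], since other negated atoms can be removed by means of $<$.

## 2 Learning From Monotone Data

Most of our negative results use only that positive sentences are *monotone*, that is, $\varphi[X]$ and $X\subseteq Y$ imply $\varphi[Y]$.

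**Definition 2.1.** A *data system* is a countable set $\Phi$ of monotone properties of sets that contains the properties $\mathrm P\overline n$ and is closed, up to equivalence, under finite conjunctions. A *$\Phi$-text* for $X$ lists, possibly with pauses, exactly the $\varphi\in\Phi$ with $\varphi[X]$. If $\Phi$ consists of the positive $\Pi_k$-sentences of $\mathcal L$, we speak of *$\Pi_k$-$\mathcal L$-texts*.

**Definition 2.2.** An *unrestricted learner* maps finite sequences of data to indices or to the symbol ?. A *learner* is a computable such map. There are countably many indices, and each names at most one set.

A learner *learns* $X$ if it converges to an index for $X$ on every text for $X$. It learns a class if it learns all members, and it does so *sharply* if it learns no other set. It is

- *confident* if it converges on every text for every set;
- *reliable* if, for every set it does not learn, it diverges on all texts for this set;
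- *limit-refuting* if, for every set it does not learn, it converges to ? on all texts for this set;
- *refuting* if it is limit-refuting and never withdraws the output ?.

The negative results hold for every indexing. The learners we construct output positions $i$ in an enumeration $A_0,A_1,\dots$ of the class. These can be translated into formulae defining $A_i$, or into programs if the enumeration is computable.

**Definition 2.3.** Let a class $\mathcal C$ be given. A *witness* for a set $X$ is a datum that is true for $X$ and false for every $A\in\mathcal C$ with $A\subsetneq X$.

**Lemma 2.4.** *If an unrestricted confident learner learns $\mathcal C$ from $\Phi$-texts, then $\mathcal C$ is countable and every set has a witness in $\Phi$. In particular this holds for limit-refuting learners.*

**Proof.** Countability is clear. Let $M$ be the learner and fix $X$. There is a finite sequence $\sigma$ of data true for $X$ such that no extension of $\sigma$ by pauses and data true for $X$ changes the output of $M$. Otherwise we could alternately force a mind change and append the next true datum, and obtain a text on which $M$ diverges.

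Let $\varphi$ be the conjunction of the data in $\sigma$. Suppose that $A\in\mathcal C$, $A\subseteq X$ and $\varphi[A]$. Then $\sigma$ extends to a text for $A$, and by monotonicity all data in this text are true for $X$. Hence $M(\sigma)$ is an index for $A$. So there is at most one such $A$. If it exists and differs from $X$, choose $x\in X\setminus A$; then $\varphi\wedge\mathrm P\overline x$ is a witness. Otherwise $\varphi$ is a witness. ∎

The converse uses a search for the least qualifying hypothesis, as in [15, Theorem 8.1].

**Lemma 2.5.** *Let $\mathcal C=\{A_0,A_1,\dots\}$, and let $\varphi_0,\varphi_1,\dots$ be a computable list of data that contains a witness for every $X\notin\mathcal C$. Suppose that one can compute data $\alpha_i$, $\beta_{i,n}$ and $\gamma_{e,i}$ in $\Phi$ such that for all $X$,*

$$
\begin{aligned}
\alpha_i[X]&\iff A_i\subseteq X,\\
\beta_{i,n}[X]&\iff n\in X\setminus A_i,\\
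\gamma_{e,i}[X]&\iff \varphi_e[A_i]\text{ and }A_i\subseteq X .
\end{aligned}
$$

*Then $\mathcal C$ is sharply limit-refuting learnable from $\Phi$-texts. The data $\alpha_i$ and $\beta_{i,n}$ alone suffice to learn $\mathcal C$ reliably.*

**Proof.** A *cell* consists of one required datum, a list of forbidden data and a label. It contains the sets that satisfy the required datum and no forbidden one. List the following cells effectively.

- For each $i$: require $\alpha_i$, forbid all $\beta_{i,n}$, and use the label $i$.
- For each $e$: require $\varphi_e$, forbid all $\gamma_{e,i}$, and use the label ?.

*Algorithm.* After $t$ inputs, a cell qualifies if its required datum has appeared and none of its first $t$ forbidden data has appeared. Output the label of the first qualifying cell among the first $t$ cells. If there is none, output ?.

*Verification.* The cell with label $i$ contains just $A_i$. A cell with label ? contains no member of $\mathcal C$, because $\varphi_e[A_i]$ implies $\gamma_{e,i}[A_i]$. Every $X\notin\mathcal C$ lies in the cell of its witness. Thus every set lies in some cell, and all cells containing it have a correct label. On a text for $X$, a cell containing $X$ qualifies almost always, and every other cell qualifies only finitely often. So the learner converges to the label of the first cell containing $X$.

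For reliable learning use only the cells of the first kind, and change the output whenever none qualifies. ∎

**Remark 2.6.** Let $k\ge1$. Suppose that the relation $x\in A_i$ has both an existential and a universal $\mathcal L$-definition without $\mathrm P$. Then $\alpha_i$ and $\beta_{i,n}$ can be taken to be positive $\Pi_1$-sentences. For a positive $\Pi_k$-sentence $\varphi$, the statement $\varphi[A_i]$ is again $\Pi_k$: substitute for $\mathrm P$ the definition whose quantifiers match the $k$th block.

Thus Lemma 2.5 applies to the list of all positive $\Pi_k$-sentences. In this situation, *$\mathcal C$ is sharply limit-refuting learnable from $\Pi_k$-$\mathcal L$-texts as soon as every $X\notin\mathcal C$ has a positive $\Pi_k$-witness.* The witnesses need not be found effectively.

## 3 Learning From $\Pi_2$-Texts

Let $(I,<)$ be a strict partial order. A *cut* is a pair $(L,U)$ of subsets of $I$ with $l<u$ for all $l\in L$ and $u\in U$. The two parts may be empty and need not exhaust $I$. A *separator* of the cut is a set $D$ with $L\subseteq D\subseteq I\setminus U$. A *dense chain* is a subset ordered like $\mathbb Q$. Orders without dense chains are also called *scattered*.

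**Lemma 3.1.** *A countable strict partial order has no dense chain iff there is a countable family of sets that contains a separator for every cut.*

**Proof.** The irrational numbers determine uncountably many cuts in a dense chain, and no two of them have a common separator.

Now assume that there is no dense chain. Add a least element $-\infty$ and a greatest element $+\infty$. By transfinite induction, give a pair $a<b$ the rank $\rho(a,b)=\alpha$ if $\alpha$ is least such that

$$
\text{every } c \text{ with } a<c<b \text{ satisfies } \rho(a,c)<\alpha \text{ or } \rho(c,b)<\alpha. \tag{1}
$$

If $(a,b)$ receives no rank, there is $c$ between $a$ and $b$ such that neither $(a,c)$ nor $(c,b)$ receives one. Repeating this subdivision produces a dense chain. Hence all pairs have a rank. For $a<b$ let

$$
D_{a,b}=\{c\in I:\ \text{if } a<c, \text{ then } \rho(a,c)<\rho(a,b)\}. \tag{2}
$$

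Given a cut $(L,U)$, choose $a\in L\cup\{-\infty\}$ and $b\in U\cup\{+\infty\}$ with $\rho(a,b)$ minimal. If $c\in U$, then $a<c$, and $\rho(a,c)\ge\rho(a,b)$ by minimality. So $c\notin D_{a,b}$. If $c\in L$ and $a<c$, then $c<b$, and $\rho(c,b)\ge\rho(a,b)$ by minimality. By (1), $\rho(a,c)<\rho(a,b)$. So $L\subseteq D_{a,b}$, and $D_{a,b}$ is a separator. ∎

For a class $\mathcal C=\{A_i:i\in I\}$, the *inclusion order* on $I$ is defined by $i\prec j$ iff $A_i\subsetneq A_j$. For $D\subseteq I$ let

$$
\psi_D\ \equiv\ (\forall i\in D)\,(\exists x)\,[\mathrm Px\wedge x\notin A_i].
$$

**Lemma 3.2.** *Let $X\notin\mathcal C$. Then $L=\{i:A_i\subseteq X\}$ and $U=\{i:X\subseteq A_i\}$ form a cut of the inclusion order. For each separator $D$ of this cut, $\psi_D$ is a witness for $X$.*

**Proof.** All these inclusions are proper, so $(L,U)$ is a cut. Since $D\cap U=\emptyset$, the sentence $\psi_D$ is true for $X$. It is false for every $A_i$ with $i\in D$, and $L\subseteq D$. ∎

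**Theorem 3.3.** *For every class $\mathcal C$ the following conditions are equivalent.*

(a) *$\mathcal C$ is countable and contains no dense chain.*

(b) *$\mathcal C$ is sharply limit-refuting learnable from $\Pi_2$-$\mathcal L$-texts, for some language $\mathcal L$ that has only two binary relation symbols besides $\mathrm P$ and the constants.*

(c) *For some data system, $\mathcal C$ has an unrestricted limit-refuting learner.*

(d) *For some data system, $\mathcal C$ has an unrestricted confident learner.*

**Proof.** (a) ⇒ (b): Enumerate $\mathcal C$ as $A_0,A_1,\dots$. By Lemma 3.1 there are sets $D_0,D_1,\dots$ that separate all cuts of the inclusion order. Interpret the two symbols by the relations $x\in A_i$ and $i\in D_e$. Then each $\psi_{D_e}$ is a positive $\Pi_2$-sentence. Apply Lemma 3.2 and Remark 2.6.

The implications (b) ⇒ (c) ⇒ (d) are immediate.

(d) ⇒ (a): By Lemma 2.4, $\mathcal C$ is countable and every set has a witness. Suppose that $(A_q)_{q\in\mathbb Q}$ is a dense chain in $\mathcal C$. For each real $r$, let $\varphi_r$ be a witness for $\bigcup_{q<r}A_q$. Then $\varphi_r[A_q]$ is false for $q<r$. By monotonicity it is true for $q>r$. So the $\varphi_r$ are pairwise distinct, although the data system is countable. ∎

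**Remark 3.4.** The sets $\{q\in\mathbb Q:q\le r\}$ with $r\in\mathbb Q$ form, after coding, a countable $\mathcal A$-axiomatizable class of computable sets. This class is learnable in Gold's sense from ordinary texts. Yet no monotone data make it limit-refuting learnable.

The class of all ultimately periodic sets is not limit-refuting learnable from any monotone data either, because between two periodic sets $A\subsetneq B$ there is a third. That class is reliably learnable from $\Pi_1$-$\mathcal O$-texts by the proof of [15, Theorem 6.4].

## 4 Learning From $\Pi_1$-Texts

Consider a positive $\Pi_1$-sentence with $w$ occurrences of $\mathrm P$. Each instance of its matrix is a monotone Boolean function of at most $w$ atoms. Passing to conjunctive normal forms shows that the sentence says

$$
\mathrm P\text{ meets every }E\in\mathcal E \tag{3}
$$

for some family $\mathcal E$ of sets of size at most $w$. Conversely, such a condition can be expressed by a positive $\Pi_1$-sentence with a suitable $w$-ary relation symbol.

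**Definition 4.1.** Let $\bot$ be a new object, regarded as a proper subset of every set. A *box* is a pair $(A,F)$ with $A\in\mathcal C\cup\{\bot\}$ and $F$ finite. A set $B$ is *in* this box if $B\in\mathcal C$, $A\subsetneq B$ and $B\cap F=\emptyset$.

The class $\mathcal C$ is *evasive* if there is a non-empty collection $G$ of boxes with the following property. For every $(A,F)\in G$ and every $w$ there is a set $B$ in $(A,F)$ such that

- $(B,F)\in G$, and
- $(A,F\cup E)\in G$ whenever $|E|\le w$ and $E\cap B=\emptyset$.

**Theorem 4.2.** *If $\mathcal C$ is countable and not evasive, then $\mathcal C$ is sharply limit-refuting learnable from $\Pi_1$-$\mathcal L$-texts for some language $\mathcal L$. Otherwise $\mathcal C$ has no unrestricted limit-refuting learner from $\Pi_1$-texts in any language.*

**Proof.** Uncountable classes are excluded by Lemma 2.4. Let $\mathcal C$ be evasive via $G$. We shrink boxes, much as intervals are shrunk in [15, Theorem 8.1], to obtain a set without a witness.

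List the positive $\Pi_1$-sentences as $\varphi_0,\varphi_1,\dots$, with a tautology occurring infinitely often. Start with any box in $G$. At step $n$, let $(A,F)$ be the current box, write $\varphi_n$ in the form (3) with bound $w$, and choose $B$ as in Definition 4.1.

- If $\varphi_n[B]$ holds, move to $(B,F)$.
- Otherwise some $E\in\mathcal E$ is disjoint from $B$; move to $(A,F\cup E)$.

Let $X$ be the union of the first components other than $\bot$. Every box in $G$ has a set in it, so its components are disjoint. As both components only grow, $X$ is disjoint from all second components. The first case occurs infinitely often, so $X$ properly contains all first components.

Now no $\varphi_n$ is a witness for $X$. In the first case it holds for the member $B\subsetneq X$, and in the second case it fails for $X$. By Lemma 2.4 there is no learner.

Next let $\mathcal C$ be countable and not evasive. Give a box $(A,F)$ the rank $\rho(A,F)=\alpha$ if $\alpha$ is least such that, for some $w\ge1$, every $B$ in the box satisfies

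$$
\rho(B,F)<\alpha\quad\text{or}\quad \rho(A,F\cup E)<\alpha\ \text{ for some } E \text{ with } |E|\le w,\ E\cap B=\emptyset. \tag{4}
$$

If some boxes received no rank, they would form a collection $G$ as in Definition 4.1. So every box has a rank. Fix a number $w$ as above for each box, and let

$$
\mathcal E_{A,F}=\{E:|E|\le w\text{ and }\rho(A,F\cup E)<\rho(A,F)\}.
$$

Enumerate $\mathcal C$ as $A_0,A_1,\dots$. Let $\mathcal L$ have a symbol for $x\in A_i$ and a symbol for each of the countably many families $\mathcal E_{A,F}$.

Given $X\notin\mathcal C$, choose a box $(A,F)$ of least rank with $A\subseteq X$ and $F\cap X=\emptyset$. The box $(\bot,\emptyset)$ is a candidate. Let $\varphi$ say that $\mathrm P$ meets every set in $\mathcal E_{A,F}$. If $A\neq\bot$, choose $x\in X\setminus A$ and let $\varphi$ also say $A\cup\{x\}\subseteq\mathrm P$. This is a positive $\Pi_1$-sentence, and it is true for $X$ by minimality of the rank.

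Suppose it were true for some $B\in\mathcal C$ with $B\subseteq X$. Then $B$ is in the box, and $\rho(B,F)\ge\rho(A,F)$ by minimality. By (4), $B$ misses a set in $\mathcal E_{A,F}$, a contradiction. So $\varphi$ is a witness, and Remark 2.6 applies. ∎

**Remark 4.3.** The finite subsets of any infinite set form an evasive class: take for $G$ all boxes $(A,F)$ with $A\ne\bot$ and $A\cap F=\emptyset$. Hence [15, Theorem 6.5], proved there for $\mathcal O$, holds in every language. This class has no dense chain, so it separates $\Pi_1$-texts from $\Pi_2$-texts.

The finite initial segments of $\mathbb N$ separate $\Pi_0$-texts from $\Pi_1$-texts. They form an infinite ascending chain, which excludes $\Pi_0$-texts by [15, Remark 3.4]. But $\mathbb N$ has the witness $(\forall x)\,\mathrm Px$, and every other non-member has an atomic witness.

We can now give the complete classification. Call a class *thin* if every infinite set has a finite subset that is contained in no member of the class.

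**Theorem 4.4.** *A class has an unrestricted learner of the indicated kind from $\Pi_k$-texts in some language iff it satisfies the condition in the table. The last column also describes learning from arbitrary data systems.*

| | $k=0$ | $k=1$ | $k\ge2$ |
|---|---|---|---|
| refuting | thin | thin | only finite sets |
| limit-refuting | only finite sets, no infinite ascending chain | countable, not evasive | countable, no dense chain |
| reliable | only finite sets | countable | countable |

**Proof.** For unrestricted learners, $\Pi_0$-texts are equivalent to ordinary texts. So the first column is known; see [18] and [15, Remark 3.3 and Theorem 5.1]. The rest of the second row is given by Theorems 3.3 and 4.2. The rest of the third row follows from Lemma 2.5 with a symbol for $x\in A_i$.

A refuting learner that learns $A$ never outputs ? on data true for $A$. By monotonicity it refutes no subset of $A$, so it learns all of them. Hence $A$ is finite. Conversely, as noted in [15], all finite sets are learned by the learner that refutes on seeing $(\forall y)(\exists x)[y<x\wedge\mathrm Px]$.

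Finally, a refuting learner for a class that is not thin learns all finite subsets of some infinite set. By Remark 4.3 this is impossible from $\Pi_1$-texts. ∎

## 5 Learning $\mathcal A$-Axiomatizable Classes

A class is *$\mathcal A$-axiomatizable* if it equals $\{X:\Psi[X]\}$ for an $\mathcal A$-sentence $\Psi$. An *indexed family* is a class $\{A_0,A_1,\dots\}$ for which the relation $x\in A_i$ is computable. Every indexed family is $\mathcal A$-axiomatizable.

By Matiyasevich's theorem, computable relations have existential and universal $\mathcal A$-definitions, and for $k\ge1$ the $\Pi^0_k$ relations have $\Pi_k$-definitions [15, Remark 4.3]. So Remark 2.6 applies to indexed families. In particular, all of them are reliably learnable from $\Pi_1$-$\mathcal A$-texts.

**Theorem 5.1.** *For an indexed family $\mathcal C$ and $k\ge2$, the following conditions are equivalent.*

(a) *$\mathcal C$ is sharply limit-refuting learnable from $\Pi_k$-$\mathcal A$-texts.*

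(b) *$\mathcal C$ has an unrestricted confident learner from $\Pi_k$-$\mathcal A$-texts.*

(c) *Every cut of the inclusion order has a $\Sigma^0_k$ separator.*

**Proof.** Clearly (a) implies (b).

(b) ⇒ (c): Given a cut $(L,U)$, let $X=\bigcup_{i\in L}A_i$. If $X=A_l$ for some $l\in L$, then the $\Pi^0_1$ set $\{i:A_i\subseteq A_l\}$ is a separator. Otherwise let $\varphi$ be a witness for $X$. It is false for $A_i$ when $i\in L$, and by monotonicity it is true for $A_i$ when $i\in U$. So the $\Sigma^0_k$ set $\{i:\neg\varphi[A_i]\}$ is a separator.

(c) ⇒ (a): If $D$ is $\Sigma^0_k$ and $k\ge2$, then $\psi_D$ can be written as a positive $\Pi_k$-$\mathcal A$-sentence. Apply Lemma 3.2 and Remark 2.6. ∎

**Remark 5.2.** Suppose that $x\in A_i$ is merely arithmetical. The same proof shows that $\mathcal C$ is limit-refuting learnable from $\Pi_k$-$\mathcal A$-texts for some $k$ iff, for some $m$, all cuts have $\Sigma^0_m$ separators. For the positive direction, apply Lemma 2.5 to the list of all $\psi_D$ with $D\in\Sigma^0_m$. All data required there have bounded quantifier complexity.

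For a set $H$, let $\mathcal A(H)$ be $\mathcal A$ with an additional predicate interpreted by $H$. Letting $H$ range over the hyperarithmetical sets extends the hierarchy of texts through the computable ordinals.

**Theorem 5.3.** *An $\mathcal A$-axiomatizable class $\mathcal C$ is countable and contains no dense chain iff there is a hyperarithmetical $H$ such that $\mathcal C$ is sharply limit-refuting learnable from $\Pi_2$-$\mathcal A(H)$-texts.*

**Proof.** One direction is contained in Theorem 3.3. For the other, we show that the two relations used in its proof can be chosen hyperarithmetical.

By the effective perfect set theorem, all members of a countable $\Sigma^1_1$ class are computable in one hyperarithmetical set $Z$ [21, Section III.6]. The set of programs that compute a member of $\mathcal C$ from $Z$ is arithmetical in $Z$. So $\mathcal C$ has an enumeration for which $x\in A_i$, and hence $\prec$, is hyperarithmetical.

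The rank $\rho(a,b)$ in (1) is the stage at which $(a,b)$ enters a positive first-order induction over this order. By the stage comparison theorem [17, Section 2A], the relations $\rho(p)<\rho(q)$ and $\rho(p)\le\rho(q)$ on ranked pairs are inductive, hence $\Pi^1_1$ in the order. All pairs are ranked, and $\rho(p)<\rho(q)$ holds iff $\rho(q)\le\rho(p)$ fails. So both relations are hyperarithmetical. By (2), the sets $D_{a,b}$ are uniformly hyperarithmetical.

Code both relations into one set $H$ by the pairing polynomial $(x+y)^2+x$. Then they are expressed by atomic $\mathcal A(H)$-formulae, and the proof of Theorem 3.3 applies. ∎

The next theorem shows that the hyperarithmetical bound is optimal. It also shows that the hierarchy of [15, Theorem 8.2] occurs already for chains of computable sets, although these are all reliably learnable at the first level.

**Theorem 5.4.**

(a) *For every $k\ge1$ there is an indexed family that is sharply limit-refuting learnable from $\Pi_{k+1}$-$\mathcal A$-texts but has no unrestricted confident learner from $\Pi_k$-$\mathcal A$-texts.*

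(b) *For every hyperarithmetical $H$ there is an indexed family without dense chains that has no unrestricted confident learner from the texts of all positive $\mathcal A(H)$-sentences.*

*In both cases the family can be chosen linearly ordered by inclusion.*

**Proof.** Let $T\subseteq\mathbb N^*$ be a computable tree with exactly one infinite path $f$, where $f$ is not computable. Give $T$ the Kleene–Brouwer order, in which $\sigma<\tau$ iff $\sigma$ properly extends $\tau$ or branches off to the left of $\tau$. Identify strings with their codes and put

$$
A_\sigma=\{\tau\in T:\tau\le\sigma\},\qquad \mathcal C_T=\{A_\sigma:\sigma\in T\}.
$$

Let $W$ be the set of nodes of $T$ that branch off to the left of $f$. It is an initial segment of the order. We have $W\equiv_{\mathrm T}f$, because $f(n)$ is the least $m$ with $(f{\restriction}n)m\in T\setminus W$.

*Claim 1. Every cut has a computable separator or is separated by $W$.*

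If $U$ is empty or has a least element, there is a computable separator. Otherwise choose a descending sequence $u_0>u_1>\cdots$ coinitial in $U$. A descending sequence in the Kleene–Brouwer order converges to an infinite path. So for every $n$, almost all $u_j$ extend $f{\restriction}n$. Hence each node of $W$ is below all $u_j$, and each node of $T\setminus W$ is above some $u_j$. Thus $W\cap U=\emptyset$ and $L\subseteq W$.

*Claim 2. If $\varphi$ is a witness for the set $W$, then $W=\{\sigma\in T:\neg\varphi[A_\sigma]\}$.*

For $\sigma\in W$ we have $A_\sigma\subsetneq W$, since $A_\sigma$ is computable and $W$ is not. For $\sigma\in T\setminus W$ we have $W\subseteq A_\sigma$. The claim follows.

It remains to choose $T$. Every $\Pi^0_2$ singleton is Turing equivalent to the unique path of a computable tree [10]. The iterated jumps $\emptyset^{(\alpha)}$ along the computable ordinals are $\Pi^0_2$ singletons [21, Chapter II].

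For (b), take $f\equiv_{\mathrm T}\emptyset^{(\alpha)}$ with $\alpha$ so large that $f$ is not arithmetical in $H$. By Claim 1 and Lemma 3.1, $\mathcal C_T$ has no dense chain. By Claim 2, $W$ has no witness in $\mathcal A(H)$.

For (a), put $Y=\emptyset^{(k-1)}$. By Shoenfield's theorem that not every degree below $\mathbf 0'$ is recursively enumerable [23], relativized to $Y$, there is $Z$ with $Y\le_{\mathrm T}Z\le_{\mathrm T}Y'$ whose degree contains no $\Sigma^0_k$ set.

This $Z$ is a $\Pi^0_2$ singleton. Indeed, write $Y=\Gamma^Z$ and $Z(n)=\lim_s g^Y(n,s)$ with Turing functionals $\Gamma$ and $g$. Then $Z$ is the only $X$ such that $\Gamma^X=Y$ and, for all $n$, $X(n)=g^{\Gamma^X}(n,s)$ for infinitely many $s$. These conditions are $\Pi^0_2$.

Take $f\equiv_{\mathrm T}Z$. Then $W$ is $\Sigma^0_{k+1}$ but not $\Sigma^0_k$. Claim 1 and Theorem 5.1 give the learner from $\Pi_{k+1}$-texts. Claim 2 and Lemma 2.4 exclude a learner from $\Pi_k$-texts. ∎

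## 6 Learning Automatic Families

For classes presented by finite automata, no such hierarchy arises. In this section the universe is $\Sigma^*$ for a finite alphabet $\Sigma$.

The convolution $u\otimes v$ is the word of pairs obtained by writing $u$ above $v$ and padding the shorter word; longer tuples are treated likewise. A relation is *automatic* if the convolutions of its tuples form a regular language. Relations that are first-order definable from automatic relations are effectively automatic [12].

An *automatic family* [9] is a class $\{A_i:i\in I\}$ where $I\subseteq\Sigma^*$ is regular and the relation $x\in A_i$ is automatic. Let $\mathcal W$ be the language with a relation symbol for every automaton that defines an automatic relation.

The next proof splits words at the length of a parameter, a device used in [6,13].

**Theorem 6.1.** *It is decidable whether an automatic strict partial order $(I,<)$ contains a dense chain. If it does not, then every cut has a regular separator.*

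**Proof.** Fix a complete deterministic automaton for $<$, with transition function $\delta$ and initial state $q_0$. Write $u<_qv$ if $u\otimes v$ is accepted from the state $q$. Close the languages

$$
I,\qquad \{w:w<_q\varepsilon\},\qquad \{w:\varepsilon<_qw\}\qquad(q\text{ a state})
$$

under left quotients and intersections. This gives a finite family $\mathcal K$ of regular languages.

A *type* is a pair $(K,q)$ with $K\in\mathcal K$ such that $<_q$ is a strict partial order on $K$. The finitely many types can be computed, and the given order is the type $(I,q_0)$.

Let $(K,q)$ be a type and $c\in K$. For each word $v$ with $|v|=|c|$, call

$$
\bigl(\{w:vw\in K\text{ and }vw<_qc\},\ \delta(q,v\otimes v)\bigr)
$$

a *lower piece* at $c$. Define *upper pieces* in the same way, using $c<_qvw$.

The condition $vw<_qc$ is equivalent to $w<_{\delta(q,v\otimes c)}\varepsilon$, so the domain of a piece is in $\mathcal K$. Moreover, $w\mapsto vw$ is an isomorphism from the piece onto a suborder of $K$. Hence pieces are types. The set $K_{<c}$ of elements below $c$ is the disjoint union of the finitely many copies of lower pieces and of finitely many words shorter than $c$. The same holds for $K_{>c}$ and the upper pieces.

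*Algorithm.* Let $S_0=\emptyset$. Let $S_{n+1}$ consist of $S_n$ and all types $(K,q)$ such that

$$
\text{for every } c\in K,\text{ all lower pieces at } c \text{ are in } S_n \text{ or all upper pieces at } c \text{ are in } S_n. \tag{5}
$$

Compute the set $S$ at which this sequence stabilizes. Report a dense chain iff $(I,q_0)\notin S$.

*Verification.* The lower piece given by $v$ and $c$ is determined by $v^{-1}K$, $\delta(q,v\otimes c)$ and $\delta(q,v\otimes v)$. A finite automaton can compute these from $v\otimes c$. So the set of all $c$ whose lower pieces are all in $S_n$ is effectively regular, and likewise for upper pieces. Thus (5) is decidable.

*Claim 1. Every type outside $S$ contains a dense chain.*

Such a type has an element $c$ with a lower piece and an upper piece outside $S$. Repeat the choice inside the copies of these two pieces, and so on. This yields elements $c_s$ for $s\in\{0,1\}^*$ with $c_{s0t}<c_s<c_{s1t}$ for all $s$ and $t$. They are ordered like the dyadic rationals in $(0,1)$.

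*Claim 2. In every type in $S$, every cut has a regular separator.*

Assume this for $S_n$, and let $(K,q)$ satisfy (5). Let $D$ be the regular set of all $c\in K$ whose lower pieces are all in $S_n$.

For $c\in D$, every cut of $K_{<c}$ has a regular separator: separate the induced cut in each piece, treat the short words individually, and take the union. For $c\in K\setminus D$, the same holds for $K_{>c}$ by (5). Now let $(L,U)$ be a cut of $K$.

- If there is $u\in U\cap D$, then $L\subseteq K_{<u}$. A regular separator of $(L,U\cap K_{<u})$ within $K_{<u}$ separates $(L,U)$.
- If there is $l\in L\setminus D$, then $U\subseteq K_{>l}$. Take a regular separator of $(L\cap K_{>l},U)$ within $K_{>l}$ and add $K\setminus K_{>l}$.
- Otherwise $D$ itself is a separator.

This proves Claim 2. By Lemma 3.1, the types in $S$ contain no dense chain. Together with Claim 1, this proves the theorem. ∎

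**Theorem 6.2.** *An automatic family is sharply limit-refuting learnable from $\Pi_2$-$\mathcal W$-texts iff it contains no dense chain. Otherwise it is not limit-refuting learnable from any data system. One can decide which case holds.*

**Proof.** The inclusion order is automatic, so Theorem 6.1 decides whether there is a dense chain. If there is one, apply Theorem 3.3. If there is none, all cuts have regular separators. For regular $D$, the sentence $\psi_D$ is a positive $\Pi_2$-$\mathcal W$-sentence. Apply Lemma 3.2 and Remark 2.6. ∎

## 7 Learning Axiomatizable Classes Over the Binary Tree

Now let the universe be $\{0,1\}^*$ with its two successor functions. Call a class *monadically axiomatizable* if it is defined by a monadic second-order sentence in $\mathrm P$. A *monadic text* lists the true monadic sentences that are positive in $\mathrm P$.

With one successor, all countable $\mathcal O$-axiomatizable classes are limit-refuting learnable [15, Theorem 6.3], so none of them has a dense chain. With two successors, the sets $\{x:x\le_{\mathrm{lex}}v1\}$ for $v\in\{0,1\}^*$ form a countable axiomatizable dense chain. We show that dense chains are the only new obstacle.

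Write $X_v=\{w:vw\in X\}$. We use Rabin's theorems [20] that monadic sentences are effectively equivalent to nondeterministic tree automata and that the monadic theory of the tree is decidable. We also use the following result.

**Fact 7.1** (Niwiński [19]). *A countable monadically axiomatizable class is obtained from a regular set of finite labelled trees by substituting finitely many fixed regular trees at the leaves.*

Consequently, for such a class $\mathcal C$ there is a finite set $\mathcal R$ of regular languages with these properties:

- $\mathcal R$ contains $\emptyset$ and $\{0,1\}^*$ and is closed under $X\mapsto X_v$;
- every $A\in\mathcal C$ has $A_v\in\mathcal R$ for all sufficiently long $v$.

For a given $\mathcal R$, these properties are decidable by Rabin's theorem. So a suitable $\mathcal R$ can be found by search.

**Theorem 7.2.** *For a countable monadically axiomatizable class $\mathcal C$, the following conditions are equivalent, and one can decide from an axiom for $\mathcal C$ whether they hold.*

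(a) *$\mathcal C$ contains no dense chain.*

(b) *$\mathcal C$ is sharply limit-refuting learnable from monadic texts.*

(c) *With words coded as numbers, $\mathcal C$ is sharply limit-refuting learnable from $\Pi_2$-$\mathcal A$-texts.*

**Proof.** By Theorem 3.3, each of (b) and (c) implies (a). For the rest we adapt the proof of Theorem 6.1. Here "definable" means monadically axiomatizable.

Fix $\mathcal R$ and a tree automaton for $\mathcal C$ with one initial state $q_0$, in which every state occurs in some accepting run. Let $\mathcal C_q$ be the class accepted from $q$. If an accepting run has state $q$ at a node, then the subtree at this node can be replaced by any member of $\mathcal C_q$ without losing acceptance. In particular, members of $\mathcal C_q$ also have all sufficiently deep subtrees in $\mathcal R$, and so they are regular languages.

A *type* is now a triple $(q,r,r')$ with $r,r'\in\mathcal R$. It stands for the class

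$$
K=\{A\in\mathcal C_q:r\subseteq A\subseteq r'\},
$$

ordered by inclusion. The class $\mathcal C$ is the type $(q_0,\emptyset,\{0,1\}^*)$.

Let $c\in K$. A *lower piece* at $c$ is a type $(\pi(v),r_v,c_v)$, where $c_v\in\mathcal R$ and $\pi$ is an accepting run from $q$ on some $A\in K$ with $A\subseteq c$. An *upper piece* is a type $(\pi(v),c_v,r'_v)$ obtained likewise from some $A\supseteq c$. Replacing the subtree of $A$ at $v$ embeds a lower piece into $K_{\subseteq c}$ and an upper piece into $K_{\supseteq c}$.

Let $S_0$ consist of the types with at most one element. Define $S_{n+1}$ by (5), and let $S$ be the limit. The condition that all lower pieces at $c$ are in $S_n$ is a monadic condition on $c$, and likewise for upper pieces. So $S$ can be computed.

*Claim 1. Every type outside $S$ contains a dense chain.*

As before we obtain sets $c_s$ with $c_{s0t}\subseteq c_s\subseteq c_{s1t}$. All pieces used have at least two elements. So each chosen set has a proper subset and a proper superset within the copy in which it was chosen. Hence the inclusions are strict.

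*Claim 2. In every type in $S$, every cut has a definable separator.*

This is trivial for $S_0$. Assume it for $S_n$, and let $c$ be an element of a type $K$ whose lower pieces are all in $S_n$. We first show that all cuts of $K_{\subseteq c}$ have definable separators.

Choose $d$ with $c_v\in\mathcal R$ for all $v$ of length $d$. Take $A\in K_{\subseteq c}$ with an accepting run $\pi$. Keep $A$ fixed on the words shorter than $d$, and let the subtree at each $v$ of length $d$ range over the piece $(\pi(v),r_v,c_v)$. Call the resulting class a *block*. Blocks are definable subclasses of $K_{\subseteq c}$, there are finitely many of them, and they cover $K_{\subseteq c}$. So it suffices to separate a cut $(L,U)$ within one block.

A block is a finite product of types in $S_n$. Let $L_v$ and $U_v$ be the projections of $L$ and $U$ to the factor at $v$.

- If $L_v\cap U_v=\emptyset$ for some $v$, then $(L_v,U_v)$ is a cut. The preimage of a definable separator of this cut separates $(L,U)$.
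- Otherwise choose $m_v\in L_v\cap U_v$ for every $v$. The corresponding member $m$ of the block satisfies $l\subseteq m\subseteq u$ for all $l\in L$ and $u\in U$. If $m\in U$, the condition $A\subsetneq m$ defines a separator. If $m\notin U$, the condition $A\subseteq m$ does. Both are monadic conditions, because $m$ is regular.

The argument for upper pieces is symmetric. The three cases at the end of the proof of Theorem 6.1 now complete the induction, with $K_{\subseteq u}$ and $K_{\supseteq l}$ in place of $K_{<u}$ and $K_{>l}$.

By the two claims and Lemma 3.1, (a) holds iff the type of $\mathcal C$ is in $S$, and this is decidable.

Assume (a). The members of $\mathcal C$ are regular languages, and membership of a regular language in a definable class is decidable. So $\mathcal C$ is an indexed family in which every cut has a computable separator, and Theorem 5.1 gives (c).

For a definable separator $D$, the witness $(\forall A\in D)(\exists x)[\mathrm Px\wedge x\notin A]$ is a positive monadic sentence. Regular languages are effectively definable by monadic formulae. Hence Lemma 2.5 applies to the list of all positive monadic sentences and gives (b). ∎

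## 8 Learning Definable Families

Finally we determine the theories in which every definable family is learnable. Let $T$ be a complete theory with infinite models, in a countable language with computable syntax.

A formula $\theta(x;y)$, where $x$ and $y$ are tuples, defines in a countable model $M$ the family of the sets $A_b=\{a:M\models\theta(a;b)\}$. Texts use the language of $T$, constants for the elements of $M$, and a predicate $\mathrm P$ of the arity of $x$. The theory has the *strict order property* if some definable family in some model contains an infinite chain [22].

**Theorem 8.1.** *The following conditions are equivalent.*

(a) *$T$ does not have the strict order property.*

(b) *Every definable family in every countable model of $T$ is, for some $k$, sharply limit-refuting learnable from $\Pi_k$-texts.*

(c) *Every such family has an unrestricted limit-refuting learner for some data system.*

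**Proof.** (a) ⇒ (b): By compactness, there is a bound $h$ on the size of chains in the family. The height of $b$ is the largest size of a chain of members strictly below $A_b$. For $j\le h$, the set $D_j$ of parameters of height less than $j$ is definable. A cut $(L,U)$ is separated by $D_j$, where $j$ is the least height in $U$, or $j=h$ if $U$ is empty.

By Lemma 3.2, the finite list $\psi_{D_0},\dots,\psi_{D_h}$ contains a witness for every non-member. The data required in Lemma 2.5 are instances of finitely many positive formulae, so they are all $\Pi_k$ for one $k$.

Clearly (b) implies (c).

(c) ⇒ (a): Suppose that $T$ has the strict order property. By compactness and the Löwenheim–Skolem theorem, some definable family in some countable model contains a dense chain. By Theorem 3.3, (c) fails. ∎

**Remark 8.2.** By a theorem of Shelah [22], a theory is stable iff it has neither the independence property nor the strict order property. With [5,14] and Theorem 8.1, this becomes a statement about learning. All definable families in the countable models of a theory are online learnable with a finite mistake bound iff all of them are both PAC learnable and limit-refuting learnable from positive sentences.
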